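\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand\logic{\mathsf{L}}
\newcommand\PL{\mathsf{PL}}
\newcommand\PPL{\mathsf{PPL}}
\newcommand\PJ{\mathsf{PJ}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\J{\mathsf{J}}
\newcommand\D{\mathsf{D}}
\newcommand\SAT{\mathsf{SAT}}
\newcommand\cclass{\mathsf{C}}
\newcommand\np{\mathsf{NP}}
\newcommand\conp{\mathsf{coNP}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\cpnb{\mathsf{cpnb}}
\newcommand\sat{\mathtt{sat}}
\newcommand\Nat{\mathbb{N}}
\newcommand\Int{\mathbb{Z}}

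\title{A Short Proof of the Polynomial Space Bound\\ for Iterated Probabilistic Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix a logic L that extends classical propositional logic, and let PPL be the result of adding nested operators ``with probability at least $s$'', for rational $s$. Call a formula basic if its main connective is neither Boolean nor probabilistic. Kokkinis proved that satisfiability in PPL can be decided in polynomial space, given an oracle for the satisfiability of conjunctions of basic and negated basic formulas. We give a short new proof of this theorem. It uses no tableaux and no linear programming, and it needs no bound on the number of successors of a world or on the size of their probabilities. The algorithm generates successors one at a time and keeps one counter for each outermost probabilistic operator. A pigeonhole argument shows that polynomially many bits per counter are enough. With one further counting step we also recover the NP bound for the logic without nesting, relative to the corresponding oracle for L.
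\end{abstract}

\textbf{keywords:} probabilistic logic, satisfiability, polynomial space, pigeonhole principle

\section{Introduction}

\subsection{Background and Related Work}

A probabilistic logic enriches a base logic $\logic$ with formulas $P_{\geq s}A$, which say that $A$ has probability at least $s$. Forbidding the nesting of these operators gives the non-iterated logic $\PL$, and allowing it gives the iterated logic $\PPL$. Over classical propositional logic, the non-iterated case goes back to Nilsson~\cite{nil86}. Its satisfiability problem is $\np$-complete, by the work of Georgakopoulos, Kavvadias and Papadimitriou~\cite{gkp88} and of Fagin, Halpern and Megiddo~\cite{fhm90}. The upper bound comes from a \emph{small solution theorem}: if a system of few linear inequalities, some of them strict, has a non-negative solution, then it has one with few non-zero entries, each a rational number with few digits. The number of entries is controlled by Carath\'eodory's theorem, and the number of digits by Cramer's rule and an estimate of determinants.

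For the iterated case with a classical base, Fagin and Halpern~\cite{fh94} sketched a $\pspace$ upper bound. Complete proofs through proof search were given by Schr\"oder and Pattinson~\cite{sp09} and by Kupke and Pattinson~\cite{kp10}. The simplest proof that we know is the semantic one of Schr\"oder and Pattinson~\cite{sp08}. It guesses polynomially many successors of a world, together with their probabilities, and checks each successor recursively. That so short a guess suffices is obtained there from the small solution theorem of~\cite{fhm90}.

Kokkinis~\cite{kok17} treats an arbitrary base logic. He assumes that the satisfiability of conjunctions of basic and negated basic formulas is in a class $\cclass$, where a formula is basic if its main connective is neither Boolean nor probabilistic. His main theorem is that satisfiability in $\PPL$ then belongs to $\pspace^{\cclass}$. His proof applies the small solution theorem at each world of a prefixed tableau.

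\subsection{Our Contribution}

We prove the theorem of Kokkinis under the same hypothesis (Theorem~\ref{thm:main}), without the small solution theorem and without any linear algebra. The only outside result in the proof is Savitch's theorem.

The idea is that a space-bounded machine never has to write down a probability distribution. It can produce a sample from it, of any length, and keep track of how far each event is ahead of its threshold or behind it. If the outcomes are listed at regular intervals, each at the rate given by its probability, then every count stays within $1$ of its expected value. After the drift is cancelled, the counters therefore stay in a box of exponential side, and polynomially many bits describe a point of this box. Some point must be visited again and again, and the stretch between two visits is a finite sample that meets the constraints exactly. This is Lemma~\ref{lem:walk}. It takes the place of the reduction of the support, the passage from real to rational probabilities, and the estimate of their size.

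Several ingredients come from earlier work. The recursion on successors is the usual one for modal logics~\cite{lad77,sp08}. Tobies~\cite{tob01} and Demri and Lugiez~\cite{dl06} use binary counters to process exponentially many successors in graded and Presburger modal logic. They rely on a bound for the number of successors, which in~\cite{dl06} comes from small solutions of integer systems. Lemma~\ref{lem:walk} is a crude relative of the rearrangement lemma of Steinitz~\cite{ste13}. Lattice walks with bounded partial sums were applied to Diophantine systems by Pottier~\cite{pot91}, and to integer programs by Eisenbrand and Weismantel~\cite{ew20}. What we add is the observation that the crudest bound of this kind, applied directly to real probabilities, is all that the polynomial space theorem needs.

\subsection{Outline of the Paper}

Section~\ref{sec:pre} fixes the setting and proves the lemma. The main theorem is proved in Section~\ref{sec:upper}. The remaining sections are not needed for it. They show that the companion results of~\cite{kok17} follow quickly: the lower bound in Section~\ref{sec:lower}, the bound for $\PL$ in Section~\ref{sec:noniter}, and the bounds for particular base logics in Section~\ref{sec:appl}. Section~\ref{sec:concl} concludes.

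\section{Preliminaries}
\label{sec:pre}

We work in the setting of~\cite{kok17}.

\begin{definition}[Basic Formulas and Evaluations]
A formula is \emph{basic} if its main connective is not $\lnot$, $\land$ or $P_{\geq s}$. In particular, atomic propositions are basic. Each logic specifies its basic formulas and a set of truth assignments to them, called \emph{evaluations}. These extend to Boolean combinations in the classical way.
\end{definition}

A basic formula may have inner structure, and in $\PPL$ it may even contain probabilistic operators, as the justification assertion $t : P_{\geq s}A$ does. Its truth value is nevertheless given by the evaluation alone.

\begin{definition}[$\cpnb$-Formulas]
The set $\cpnb(A)$ consists of the conjunctions that contain each basic subformula of $A$ exactly once, either negated or not. Members of such sets are called \emph{$\cpnb$-formulas}. A $\cpnb$-formula is \emph{satisfiable} if some evaluation makes it true.
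\end{definition}

Rational numbers in the input are fractions of binary integers. Oracle queries count towards the space that a machine uses. Savitch's theorem~\cite{sav70} says that a language accepted non-deterministically in polynomial space is decidable deterministically in polynomial space. Its proof tests reachability between configurations, so it holds relative to any oracle and does not require all computations to halt.

We write $[m]$ for $\{1,\ldots,m\}$, $e_i$ for the $i$-th unit vector, and $\|\cdot\|$ for the maximum norm.

\begin{lemma}
\label{lem:walk}
Let $z_1,\ldots,z_k \in \Int^m$ have norm at most $Q$, and suppose that $x_1z_1+\cdots+x_kz_k=0$ for some positive real numbers $x_1,\ldots,x_k$. Then there is a finite sequence $j_1,\ldots,j_\ell$ in $[k]$, containing every index, such that $z_{j_1}+\cdots+z_{j_\ell}=0$ and all partial sums have norm at most $2kQ$.
\end{lemma}

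\begin{proof}
Write down each index $j$ at the times $1/x_j,\,2/x_j,\,3/x_j,\ldots$, breaking ties arbitrarily. This gives an infinite sequence. If a prefix ends at time $\tau$, then the number $n_j$ of occurrences of $j$ in it satisfies $|n_j-\tau x_j|\leq 1$. So the sum of the corresponding vectors,
\[
\sum_j n_jz_j=\sum_j (n_j-\tau x_j)z_j,
\]
has norm at most $kQ$. There are finitely many such integer vectors, hence infinitely many prefixes have the same sum. Choose two of them, so far apart that every index occurs in between. The segment between them has sum $0$, and each of its partial sums is a difference of two prefix sums.
\end{proof}

\section{Iterated Probabilistic Logics}

\subsection{Semantics}

The formulas of $\PPL$ are given by
\[
A ::= b \mid \lnot A \mid A\land A \mid P_{\geq s}A,
\]
where $b$ is basic and $s\in\mathbb{Q}\cap[0,1]$.

\begin{definition}[$\PPL$-Model]
A \emph{$\PPL$-model} $M$ has a non-empty set $U$ of worlds. Each $w\in U$ carries an evaluation $v_w$ and a probability space $\langle W_w,H_w,\mu_w\rangle$ with $W_w\subseteq U$. A basic formula holds at $w$ if $v_w$ makes it true, $\lnot$ and $\land$ are classical, and
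\[
M,w\models P_{\geq s}A \iff \mu_w([A])\geq s,
\quad\text{where } [A]=\{u\in W_w \mid M,u\models A\}.
\]
All the sets $[A]$ are required to lie in $H_w$. We call $M$ \emph{uniform} if $U$ is finite and every $\mu_w$ is the uniform distribution on the power set of $W_w$.
\end{definition}

The problem $\PPL_{\SAT}$ asks whether a given formula holds at some world of some model. Nothing below depends on whether measures are countably or only finitely additive.

\subsection{Complexity Bounds}

\subsubsection{The Upper Bound}
\label{sec:upper}

A formula $A$ is a Boolean combination of basic formulas and of probabilistic formulas. List the occurrences of the latter in this combination as
\[
P_{\geq s_1}B_1,\ \ldots,\ P_{\geq s_m}B_m,\qquad s_i=p_i/q_i,\quad q_i>0 .
\]
If $m\geq1$, let $Q=\max_i q_i$ and $R=2(2^m+m)Q$. For $I\subseteq[m]$ define a formula $B_I$ and a vector $g_I\in\Int^m$ of norm at most $Q$ by
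\[
B_I=\bigwedge_{i\in I}B_i\land\bigwedge_{i\notin I}\lnot B_i,
\qquad
(g_I)_i=\begin{cases} q_i-p_i & \text{if } i\in I,\\ -p_i & \text{if } i\notin I.\end{cases}
\]
At any world $w$, the sets $[B_I]$ partition $W_w$. So the $i$-th entry of the vector $y=\sum_I\mu_w([B_I])\,g_I$ equals $q_i\mu_w([B_i])-p_i$, and
\begin{equation}
\label{eq:sign}
M,w\models P_{\geq s_i}B_i \iff y_i\geq 0 .
\end{equation}

\begin{theorem}[{\cite[Theorem 19]{kok17}}]
\label{thm:main}
If the satisfiability of $\cpnb$-formulas of $\PPL$ can be decided in the class $\cclass$, then $\PPL_{\SAT}\in\pspace^{\cclass}$.
\end{theorem}

\begin{proof}
By Savitch's theorem, a non-deterministic algorithm is enough.

\paragraph{Algorithm.} The procedure $\sat(A)$ has three steps.
\begin{enumerate}
\item\label{st:guess}
Guess $a\in\cpnb(A)$ and $S\subseteq[m]$. Reject unless the oracle says that $a$ is satisfiable, and $A$ comes out true when its basic formulas have the values given by $a$ and $P_{\geq s_i}B_i$ is true exactly for $i\in S$. If $m=0$, accept.
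\item\label{st:walk}
Set $c:=0\in\Int^m$. Let $u_i=-e_i$ for $i\in S$ and $u_i=e_i$ for $i\notin S$. Make any number of moves of the following two kinds, rejecting if ever $\|c\|>R$.
\begin{description}[nosep]
\item[Call:] guess $I\subseteq[m]$, run $\sat(B_I)$, reject if it rejects, and add $g_I$ to $c$.
\item[Correction at $i$:] add $u_i$ to $c$.
\end{description}
\item\label{st:accept}
Accept if $c=0$, there has been a call, and there has been a correction at every $i\notin S$. Otherwise reject.
\end{enumerate}

\paragraph{Correctness.} Each $B_I$ has fewer probabilistic operators than $A$. By induction on their number we show:
\begin{enumerate}[label=(\alph*),nosep]
\item\label{it:sound} if $\sat(A)$ can accept, then $A$ holds at a world of a uniform model;
\item\label{it:complete} if $A$ is satisfiable, then $\sat(A)$ can accept.
\end{enumerate}

\medskip\noindent
\ref{it:sound} Fix an accepting run, and take a world $w$ whose evaluation satisfies $a$. If $m=0$, put $W_w=\{w\}$ and we are done. Otherwise let $I_1,\ldots,I_N$ be the sets guessed in the calls, with repetitions, so that $N\geq1$. By induction, each $B_{I_r}$ holds at a world $w_r$ of a uniform model. Form the disjoint union of these $N$ models, and add $w$ with the uniform distribution on $\{w_1,\ldots,w_N\}$. Truth at the old worlds does not change, so at $w$ we have $Ny=g_{I_1}+\cdots+g_{I_N}$. Let $k_i$ be the number of corrections at $i$. Since the run ends with $c=0$,
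\[
Ny_i=k_i\geq0 \quad\text{for } i\in S,
\qquad
Ny_i=-k_i<0 \quad\text{for } i\notin S .
\]
By~\eqref{eq:sign}, $P_{\geq s_i}B_i$ holds at $w$ exactly for $i\in S$. By step~\ref{st:guess}, $A$ holds at $w$.

\medskip\noindent
\ref{it:complete} Let $M,w\models A$. Guess $a$ and $S$ according to what is true at $w$. These guesses pass step~\ref{st:guess}, so assume $m\geq1$. By~\eqref{eq:sign}, $y_i\geq0$ for $i\in S$ and $y_i<0$ for $i\notin S$. Hence
\[
\sum_{I\subseteq[m]}\mu_w([B_I])\,g_I+\sum_{i\in[m]}|y_i|\,u_i=0 .
\]
Delete the terms with coefficient $0$. At most $2^m+m$ terms remain, among them some $g_I$ and every $u_i$ with $i\notin S$. If $g_I$ remains, then $[B_I]\neq\emptyset$, so $\sat(B_I)$ can accept by induction. Lemma~\ref{lem:walk}, applied to the remaining terms, now gives a sequence of moves that keeps $\|c\|\leq R$ and passes step~\ref{st:accept}.

\paragraph{Complexity Analysis.} Apart from parentheses, $B_I$ is no longer than $A$. Indeed, at least $m-1$ conjunctions join the $m$ probabilistic formulas in $A$, and each $P_{\geq s_i}$ is dropped or replaced by $\lnot$. So all formulas and oracle queries have polynomial length. An active instance of $\sat$ stores its formula, $a$, $S$, $I$, $m+1$ flags for step~\ref{st:accept}, and the $m$ entries of $c$, each of $O(m+\log Q)$ bits. Successive calls reuse the same space, and the depth of the recursion is at most the length of the input. The total space is therefore polynomial.
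\end{proof}

\begin{example}
Let $A=P_{\geq1/3}\,b\land\lnot P_{\geq1/2}\,b$ for an atomic proposition $b$ of classical logic, so that $S=\{1\}$. A call with $I=\{1,2\}$ adds $(2,1)$ to $c$, and a call with $I=\emptyset$ adds $(-1,-1)$. One call of the first kind, two of the second, and a correction at $2$ bring $c$ back to $0$. This run describes a world with three equally likely successors, one of which satisfies $b$.
\end{example}

\subsubsection{The Lower Bound}
\label{sec:lower}

By \ref{it:sound} and \ref{it:complete}, every satisfiable formula has a uniform model. This shortens the usual reduction from modal logic~\cite{sp09,kok17}.

\begin{theorem}[{\cite[Theorem 22]{kok17}}]
\label{thm:lower}
If every truth assignment to the atomic propositions extends to an evaluation, then $\PPL_{\SAT}$ is $\pspace$-hard.
\end{theorem}

\begin{proof}
A Kripke model is serial if every world has a successor. Satisfiability of modal formulas in finite serial models, that is, in the logic $\D$, is $\pspace$-hard~\cite{lad77,hm92}. Reading $W_w$ as the set of successors of $w$ turns a uniform model into a finite serial Kripke model, and by the hypothesis every such Kripke model arises in this way. In a uniform model, $P_{\geq1}B$ holds at $w$ exactly when $B$ holds throughout $W_w$. So replacing $\Box$ by $P_{\geq1}$ preserves both satisfiability and unsatisfiability.
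\end{proof}

\section{Non-Iterated Probabilistic Logics}
\label{sec:noniter}

\subsection{Semantics}

A formula of $\PL$ is either a formula of $\logic$ or a Boolean combination of formulas $P_{\geq s}B$ with $B$ in $\logic$. A $\PL$-model is a single probability space whose points carry evaluations of $\logic$, and in which the set $[B]$ of points satisfying $B$ is measurable for each such $B$. The model satisfies $P_{\geq s}B$ if $[B]$ has measure at least $s$, and it satisfies a formula of $\logic$ if all its points do. The notation of Section~\ref{sec:upper} and the equivalence~\eqref{eq:sign} carry over.

\subsection{Complexity Bounds}

An $\np$ bound does require a short certificate. We obtain one by shortening the sequence of moves and then applying the subset-sum argument of Eisenbrand and Shmonin~\cite{es06}.

\begin{theorem}[{\cite[Theorem 16]{kok17}}]
\label{thm:pl}
If the satisfiability of $\cpnb$-formulas of $\logic$ can be decided in the class $\cclass$, then the satisfiability problem $\PL_{\SAT}$ belongs to $\np^{\cclass}$.
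\end{theorem}

\begin{proof}
For a formula $B$ of $\logic$, guess $a\in\cpnb(B)$, check that it makes $B$ true, and ask the oracle about $a$. Now let $A$ be a Boolean combination of $m\geq1$ probabilistic formulas, and let $\mathcal{I}$ be the set of those $I$ for which some evaluation satisfies $B_I$. Call a non-zero vector $n\in\Nat^{\mathcal{I}}$ a \emph{witness} if $A$ comes out true when $P_{\geq s_i}B_i$ is taken to be true exactly if $(\sum_I n_Ig_I)_i\geq0$. By~\eqref{eq:sign}, a witness gives a model: for each $I\in\mathcal{I}$ take a point satisfying $B_I$, with probability proportional to $n_I$.

Put $K=2^{m+1}(2R+1)^m$, so that $\log_2K$ is polynomial in the length of the input. We show that a satisfiable $A$ has a witness with at most $\log_2K$ non-zero entries, each at most $K$. Such a witness can be guessed and checked in $\np^{\cclass}$, with membership in $\mathcal{I}$ certified as in the first sentence of the proof.

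Apply the argument for \ref{it:complete} to a model of $A$. It yields a set $S$ and a sequence of moves, with calls only to members of $\mathcal{I}$, that keeps $\|c\|\leq R$ and passes step~\ref{st:accept}. The vector $c$ and the flags have at most $K$ joint values, and a shortest such sequence repeats none of them. Let $n_I$ count its calls to $I$. Then $\sum_I n_I\leq K$, and the computation in \ref{it:sound} shows that $n$ is a witness.

Replace $n$ by the lexicographically least vector in $\Nat^{\mathcal{I}}$ with the same sums $\sum_I n_I$ and $\sum_I n_Ig_I$. For a subset $X$ of its support, the pair $(|X|,\sum_{I\in X}g_I)$ takes one of at most $K$ values. If two different subsets $X$ and $Y$ gave the same pair, then both vectors $n\pm(\mathbf{1}_X-\mathbf{1}_Y)$ would be non-negative with the same two sums, and one of them would precede $n$. So the support has at most $K$ subsets, and hence at most $\log_2K$ elements.
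\end{proof}

\section{Applications}
\label{sec:appl}

In classical propositional logic, a $\cpnb$-formula is a conjunction of literals, which can be tested in polynomial time. Propositional satisfiability is $\np$-hard, so Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:pl} give the following.

\begin{corollary}
Over classical propositional logic, $\PL_{\SAT}$ is $\np$-complete and $\PPL_{\SAT}$ is $\pspace$-complete.
\end{corollary}

Next consider the justification logic $\J$ and its probabilistic extensions $\PJ$ and $\PPJ$, with the total constant specification as in~\cite{kok17}. The satisfiability of $\cpnb$-formulas is in $\conp$ both for $\J$, by Kuznets~\cite{kuz00}, and for $\PPJ$, by~\cite[Theorem 32]{kok17}. We quote these two facts about evaluations without proof, and use them only here. In both logics the atomic propositions may be given arbitrary truth values, so our theorems apply.

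\begin{corollary}
With the total constant specification, $\PJ_{\SAT}$ belongs to $\Sigma^p_2$ and $\PPJ_{\SAT}$ is $\pspace$-complete.
\end{corollary}

\section{Conclusion}
\label{sec:concl}

The polynomial space bound for iterated probabilistic logics follows from the standard recursion on successors and one application of the pigeonhole principle. The proof bounds the counters rather than the models. In exchange, the algorithm is non-deterministic and becomes deterministic only through Savitch's theorem, and the models that it builds need not have the polynomial branching obtained in~\cite{sp08}.

Lemma~\ref{lem:walk} depends on the constraints being linear with rational coefficients. We do not know whether an equally elementary argument exists for logics that allow polynomial inequalities between probabilities.

\begin{thebibliography}{99}

\bibitem{dl06}
S.~Demri and D.~Lugiez.
Presburger modal logic is PSPACE-complete.
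In \emph{IJCAR 2006}, LNCS 4130, pages 541--556. Springer, 2006.

\bibitem{es06}
F.~Eisenbrand and G.~Shmonin.
Carath\'eodory bounds for integer cones.
\emph{Operations Research Letters}, 34(5):564--568, 2006.

\bibitem{ew20}
F.~Eisenbrand and R.~Weismantel.
Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\emph{ACM Transactions on Algorithms}, 16(1), 2020. arXiv:1707.00481.

\bibitem{fh94}
R.~Fagin and J.~Y. Halpern.
Reasoning about knowledge and probability.
\emph{Journal of the ACM}, 41(2):340--367, 1994.

\bibitem{fhm90}
R.~Fagin, J.~Y. Halpern, and N.~Megiddo.
A logic for reasoning about probabilities.
\emph{Information and Computation}, 87:78--128, 1990.

\bibitem{gkp88}
G.~Georgakopoulos, D.~Kavvadias, and C.~H. Papadimitriou.
Probabilistic satisfiability.
\emph{Journal of Complexity}, 4:1--11, 1988.

\bibitem{hm92}
J.~Y. Halpern and Y.~Moses.
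A guide to completeness and complexity for modal logics of knowledge and belief.
\emph{Artificial Intelligence}, 54:319--379, 1992.

\bibitem{kok17}
I.~Kokkinis.
The complexity of satisfiability in non-iterated and iterated probabilistic logics.
arXiv:1712.00810, 2017.

\bibitem{kp10}
C.~Kupke and D.~Pattinson.
On modal logics of linear inequalities.
In \emph{Advances in Modal Logic 8}, pages 235--255, 2010.

\bibitem{kuz00}
R.~Kuznets.
On the complexity of explicit modal logics.
In \emph{CSL 2000}, LNCS 1862, pages 371--383. Springer, 2000.

\bibitem{lad77}
R.~E. Ladner.
The computational complexity of provability in systems of modal propositional logic.
\emph{SIAM Journal on Computing}, 6(3):467--480, 1977.

\bibitem{nil86}
N.~J. Nilsson.
Probabilistic logic.
\emph{Artificial Intelligence}, 28:71--87, 1986.

\bibitem{pot91}
L.~Pottier.
Minimal solutions of linear Diophantine systems: bounds and algorithms.
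In \emph{RTA 1991}, LNCS 488, pages 162--173. Springer, 1991.

\bibitem{sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{sp08}
L.~Schr\"oder and D.~Pattinson.
Shallow models for non-iterative modal logics.
arXiv:0802.0116, 2008.

\bibitem{sp09}
L.~Schr\"oder and D.~Pattinson.
PSPACE bounds for rank-1 modal logics.
\emph{ACM Transactions on Computational Logic}, 10(2), 2009. arXiv:0706.4044.

\bibitem{ste13}
E.~Steinitz.
Bedingt konvergente Reihen und konvexe Systeme.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 143:128--175, 1913.

\bibitem{tob01}
S.~Tobies.
PSPACE reasoning for graded modal logics.
\emph{Journal of Logic and Computation}, 11(1):85--106, 2001. arXiv:cs/0005009.

\end{thebibliography}

\end{document}
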